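# Blind Justice: Polynomial-Time Removal of Smoothed Sparse Noise in an Unknown, Arbitrary Dictionary

Claude

*Autonomous unpublished manuscript*

***Abstract*—Justice Pursuit recovers a sparse signal from Gaussian measurements whose noise is sparse in a known orthonormal system. We show that, given polynomially many measurement vectors, each taken with its own Gaussian matrix, the noise dictionary need be neither known nor well conditioned. It may be any dictionary of polynomial size. The noise supports may be any sets of size at most $M^c$, where $M$ is the number of measurements per signal and $c>0$ is a small constant. The noise amplitudes must be slightly random, and all magnitudes must have polynomial range. Under these assumptions, a polynomial-time algorithm recovers almost all of the $K$-sparse signals from $M=O(K\log(2N/K))$ measurements each, to any prescribed inverse-polynomial accuracy or to the level of the dense noise. It uses no clean sample of the noise.**

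## I. Introduction

Laska, Davenport, and Baraniuk [1] studied compressive measurements of the form

$$\mathbf y=\Phi\mathbf x+\Omega\mathbf e, \tag{1}$$

where $\Phi$ is an $M\times N$ Gaussian matrix, $\mathbf x$ is $K$-sparse, $\Omega$ has orthonormal columns, and $\mathbf e$ is $\kappa$-sparse. They proved that $[\Phi\ \Omega]$ is a restricted isometry when $M$ is large enough. As a result, an $\ell_1$ program called *Justice Pursuit* (JP) separates the signal from the noise.

The measurements in this scheme are universal, since $\Phi$ is drawn without reference to $\Omega$. The decoder is not universal, since it must be given $\Omega$. In the camera experiment of [1], the Fourier basis was chosen by hand. A real fault may be a spike seen through an unknown amplifier, or hum with an unknown waveform. The possible shapes can outnumber the measurements, and many of them can be almost parallel. It is therefore natural to ask whether an efficient decoder can exploit the mere fact that the noise is sparse in *some* dictionary.

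One measurement vector cannot suffice, because every vector is 1-sparse in some dictionary. We consider a device that records $T$ *frames*

$$\mathbf y_t=\Phi_t\mathbf x_t+\Omega\mathbf e_t+\mathbf n_t,\qquad t=1,\dots,T, \tag{2}$$

where the $\Phi_t$ are independent Gaussian matrices and $\mathbf n_t$ is white Gaussian noise, possibly zero. We give a polynomial-time decoder, *Blind Justice Pursuit* (BJP), with these properties:

1) it sees only the pairs $(\Phi_t,\mathbf y_t)$;
2) $\Omega$ is *any* matrix with polynomially many columns of norm at most one, with no incoherence, rank, or isometry condition;
3) the supports of the $\mathbf e_t$ are *arbitrary* sets of size $\kappa\le M^c$;
4) each frame needs only $M=O(K\log(2N/K))$ measurements;
5) the error is at most an absolute constant times $\epsilon$, where $\epsilon$ bounds the dense noise and can be any inverse polynomial in $M$.

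The guarantee holds with high probability for each frame outside a fraction $1/M$ of the frames. It requires a polynomially large $T$, magnitudes of polynomial range, and a little randomness in the nonzero entries of $\mathbf e_t$. A relative perturbation of size $M^{-c}$ is enough. The constant $c$ is very small, and it and the constant in item 4 depend on the exponents of the polynomial bounds. Theorem 2 is the precise statement.

Section II collects the standard facts that we use. Section III describes BJP, compares it with earlier work, and proves the guarantee. Section IV discusses its limits.

## II. Background

We use the following consequence of the restricted isometry property [2, 3]. There are absolute constants $C_0,C_1\ge1$ with this property. Let $A$ be $m\times N$ with i.i.d. $\mathcal N(0,1/m)$ entries, and let $m\ge C_1K\log(2N/K)$. With probability at least $1-2\exp(-m/C_1)$, the program

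$$\widehat{\mathbf x}=\arg\min_{\mathbf x'}\|\mathbf x'\|_1\quad\text{s.t.}\quad\|A\mathbf x'-\mathbf b\|\le\eta \tag{3}$$

satisfies $\|\widehat{\mathbf x}-\mathbf x\|\le C_0\eta$ for all $K$-sparse $\mathbf x$ and all $\mathbf b$ with $\|A\mathbf x-\mathbf b\|\le\eta$.

We also use three textbook facts.

- The Golden–Thompson inequality [4]: $\operatorname{tr}\exp(A+B)\le\operatorname{tr}(\exp(A)\exp(B))$ for symmetric $A$ and $B$.
- The chain rule for the Kullback–Leibler (KL) divergence, and Pinsker's inequality [5], which bounds total variation distance by $\sqrt{\mathrm{KL}/2}$.
- The projection of a standard Gaussian vector onto a fixed $d$-dimensional subspace has norm at most $\sqrt d+u$, except with probability $\exp(-u^2/2)$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $Q_V$ is the orthogonal projector onto the complement $V^\perp$ of a subspace $V$. Exponents are fixed constants, and the dimension $m$ is large enough in terms of them. We write $\theta=\log^2m$. Running times refer to real arithmetic, with random sampling, symmetric eigendecomposition, and the solution of (3) taken as polynomial-time primitives.

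## III. Blind recovery from measurements corrupted by sparse noise

### A. Model and approach

Our assumption on the amplitudes is the bounded-density model of smoothed analysis [6].

**Definition 1.** *A random vector $\mathbf e$ is $(\kappa,\phi)$-smooth with scales $\alpha_i>0$ if it is supported on a fixed set $S$ with $|S|\le\kappa$ and if, for each $i\in S$, the conditional law of $e_i/\alpha_i$ given the other entries has a density on $[-1,1]$ bounded by $\phi$.*

For example, take any $\kappa$-sparse vector and multiply its nonzero entries by independent factors that are uniform on $[1-1/\phi,1]$. The signs need not be random.

Most of the work goes into a denoising problem with no signal in it.

**Definition 2.** *An $(a,c,\sigma)$-source is a random pair $(t,\mathbf y)$, of which only $\mathbf y\in\mathbb R^m$ is observed, for which there are atoms $\boldsymbol\omega_i$ of norm at most one and a set $G$ of regular labels such that:*

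*(S1) Given $t\in G$,*

$$\mathbf y=\mathbf z+s\boldsymbol\xi,\qquad \mathbf z=\sum_{i\in S_t}e_i\boldsymbol\omega_i. \tag{4}$$

*Here $\mathbf e$ is $(m^c,m^c)$-smooth with support $S_t$ and unit scales. The random variable $s\ge0$ may depend on $\mathbf e$ and satisfies $\mathbb P(s>\sigma)\le m^{-c}$. The vector $\boldsymbol\xi$ is standard Gaussian and independent of $(\mathbf e,s)$.*

*(S2) Call $i$ active if $i\in S_t$ for some $t\in G$. Every active $i$ satisfies $\mathbb P(t\in G,\ i\in S_t)\ge m^{-a}$.*

We do not try to identify the atoms. Instead we maintain a polynomially long list of low-dimensional subspaces. The list *$\rho$-covers* an atom if the atom is within distance $\rho$ of one of its members. Most members may be useless.

Two procedures alternate. Locate uses a $\rho$-cover to find, for one sample, a small subspace that nearly contains $\mathbf z$. Refine compares what remains of different samples and produces a $\rho m^{-\beta}$-cover. Refinement costs $m^{O(\beta)}$ new dimensions, but this cost is *added* to the old dimension. The factor that *multiplies* the old dimension can be made a much smaller power of $m$. We can therefore reach accuracy $m^{-a}$, for any fixed $a$, with subspaces of dimension $m^{O(\beta)}$.

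The analyses of corrupted sensing in [7–10] extend JP in several directions, but all of them give the noise structure to the decoder. In blind compressed sensing [11], it is the basis of the signal that is unknown. Provable dictionary learning usually assumes random supports and a square or incoherent dictionary [12–14], or moment conditions on the coefficients [15]. Awasthi and Vijayaraghavan [16] allow arbitrary supports, but their efficient algorithm needs an isometry condition and some samples with random supports.

The closest work is that of Bhaskara and Tai [17]. They allow arbitrary dictionaries and supports and, unlike us, need no randomness in the amplitudes. However, their sparsity grows polynomially with the inverse accuracy, so it exceeds the dimension at the accuracies needed here. Even for a known dictionary, sparse approximation is NP-hard in the worst case [18], and the recent algorithm of [19] for arbitrary known matrices assumes a random support.

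Several ingredients below are borrowed. The reweighting follows Clarkson [20], the balancing step is a relative of Forster's transform [21], and the matrix exponential update is that of [22]. Noisy threshold tests that limit what an adaptive procedure learns come from privacy and adaptive data analysis [23, 24]. Inner products between samples are used in [14] to detect a shared atom. Treating the error in a signal estimate as white noise is familiar from message passing [25].

### B. Locating the noise from a list

Fix $g\ge1$ and $\gamma\in(0,0.1]$, and put

$$D=\lceil4g/\gamma\rceil,\qquad R=\lceil32gD/\gamma\rceil,\qquad c=\frac{\gamma}{400R}. \tag{5}$$

Let $\rho\in[m^{-g},1]$. Consider a list of $J\le m^g$ subspaces of dimension at most $d\le m^{0.1}$, given by matrices $U_j$ with orthonormal columns. For a subspace $V$, define

$$A_j=Q_VU_j,\qquad \Pi_j=A_j(A_j^\top A_j+\rho^2I)^{-1}A_j^\top,\qquad \|\mathbf v\|_j^2=\mathbf v^\top\Pi_j\mathbf v.$$

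These quantities always refer to the current $V$. The matrix $\Pi_j$ has rank at most $d$ and satisfies $0\preceq\Pi_j\preceq Q_V$. The ridge regression identity reads

$$\|Q_V\mathbf v\|^2-\|\mathbf v\|_j^2=\min_{\mathbf b}\ \|Q_V(\mathbf v-U_j\mathbf b)\|^2+\rho^2\|\mathbf b\|^2.$$

Hence, if $\|\boldsymbol\omega\|\le1$ and $\boldsymbol\omega$ is within distance $\rho$ of the $j$th subspace, then

$$\|\boldsymbol\omega\|_j^2\ge\|Q_V\boldsymbol\omega\|^2-2\rho^2. \tag{6}$$

**Locate$(\mathbf y)$.** Start with $V=\{0\}$ and $w_j=m^{-g}$ for all $j$. For $r=1,\dots,R$, set $\tau_r=\rho^{r/R}$ and perform three steps.

1) *Balance.* While $\|\sum_jw_j\Pi_j\|>1/4$, add a top eigenvector of this matrix to $V$, breaking ties by a fixed rule.
2) *Scan.* Set $B=0$ and clear all marks. Visit $j=1,\dots,J$ in order. If $\operatorname{tr}(\Pi_j\exp(B))>m$, mark $j$. Otherwise *test* $j$ by drawing a fresh standard logistic variable $\zeta$. If $\|\mathbf y\|_j/\tau_r+\zeta\ge2\theta$, the test *fires*: mark $j$ and replace $B$ by $B+\Pi_j$.
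3) *Promote.* For each marked $j$, replace $w_j$ by $\min(1,m^{g/D}w_j)$.

Return $V$ if $\dim V\le dm^\gamma$, and return $\{0\}$ otherwise.

The input affects the run only through the outcomes of the tests. The first lemma shows that the tests that fire cannot concentrate on any one direction.

**Lemma 1.** *If $F$ tests fire during a scan, then at its end $B\preceq\theta Q_V$, and the marked indices have total weight at most $(F+1)^2$.*

*Proof:* Since $0\preceq\Pi_j\preceq I$, we have $\exp(\Pi_j)\preceq I+2\Pi_j$. A tested index satisfies $\operatorname{tr}(\Pi_j\exp(B))\le m$. By the Golden–Thompson inequality, each firing therefore raises $\operatorname{tr}\exp(B)$ by at most $2m$. Thus $\operatorname{tr}\exp(B)\le m(1+2F)$ throughout, and $\|B\|\le\log(m(1+2J))\le\theta$. The first claim follows because $B=Q_VBQ_V$.

The matrix $B$ takes at most $F+1$ values during the scan. For each value, balancing gives

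$$\sum_jw_j\operatorname{tr}(\Pi_j\exp(B))\le m(1+2F)/4.$$

The indices marked without a test therefore have total weight at most $(F+1)(1+2F)/4$. Those that fire have total weight at most $F$. The sum is at most $(F+1)^2$. ∎

Now fix a regular label, write $S=S_t$, and consider the *clean run*, Locate$(\mathbf z)$. For $i\in S$, let $\delta_{i,r}$ be the value of $\|Q_V\boldsymbol\omega_i\|$ during scan $r$, and set

$$\lambda_{i,0}=1,\qquad\lambda_{i,r}=\max(\lambda_{i,r-1},\ \delta_{i,r}/\tau_r).$$

Both $\delta_{i,r}$ and $\lambda_{i,r}$ are determined by the outcomes of the first $r-1$ scans, and $\lambda_{i,r}\le1/\rho$. Call a random variable *external* if it is independent of the pair formed by $\mathbf e$ and the logistic variables of the run.

The next lemma says that the run cannot learn $e_i$ to a precision much finer than $1/\lambda_{i,r}$. It is essential that the bound does not depend on $d$.

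**Lemma 2.** *Let $i\in S$ and $0\le r\le R$. Let $\mu$ be a function of the amplitudes other than $e_i$, the outcomes of the first $r$ scans of the clean run, and an external variable. Then*

$$\mathbb P\big(|e_i-\mu|\le m^{-10c}/\lambda_{i,r}\big)\le m^{-3.5c}. \tag{7}$$

*Proof:* Condition on the other amplitudes and on the external variable. Put $u=m^{-5c}$, and fix a power of two $\bar\lambda\in[1,2/\rho]$. Halt the run after scan $r$, or earlier just before a scan $r'$ with $\lambda_{i,r'}>\bar\lambda$. Let $\mathbb P_v$ be the law of the test outcomes of this halted run when $e_i=v$.

Suppose that $|v-v'|\le u/\bar\lambda$. Given the earlier outcomes, a test in scan $r'$ fires with probability $p=1/(1+\exp(-\ell))$, where $\ell=\|\mathbf z\|_j/\tau_{r'}-2\theta$. Replacing $v$ by $v'$ changes $\ell$ by at most

$$\eta=|v-v'|\,\|\boldsymbol\omega_i\|_j/\tau_{r'}\le u\le1.$$

The KL divergence between the two Bernoulli laws is the remainder of the first-order Taylor expansion of $\log(1+\exp(\ell))$. Within distance one of $\ell$, the second derivative of this function is at most $3p$. The divergence is therefore at most $2p\eta^2$.

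By Lemma 1, the sum of $\eta^2$ over the tests that fire in scan $r'$ is

$$|v-v'|^2\,\boldsymbol\omega_i^\top B\boldsymbol\omega_i/\tau_{r'}^2\le\theta u^2.$$

The chain rule now gives

$$\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v'})\le2\,\mathbb E_v\sum_{\text{tests}}p\eta^2=2\,\mathbb E_v\sum_{\text{firings}}\eta^2\le2R\theta u^2.$$

So the total variation distance between $\mathbb P_v$ and $\mathbb P_{v'}$ is at most $u\sqrt{R\theta}$.

Let $\mathcal F_v$ be the event that $\lambda_{i,r}\le\bar\lambda$ and $|v-\mu|\le2u^2/\bar\lambda$. It is determined by the outcomes of the halted run. Split $[-1,1]$ into at most $3\bar\lambda/u$ intervals $I$ of length at most $u/\bar\lambda$, and choose a point $v_I$ in each. By Fubini's theorem, $\int_I\mathbb P_{v_I}(\mathcal F_v)\,dv\le4u^2/\bar\lambda$. Consequently,

$$\int_{-1}^1\mathbb P_v(\mathcal F_v)\,dv\le12u+2u\sqrt{R\theta}.$$

The event in (7) implies $\mathcal F_{e_i}$ for one of the $O(\log m)$ choices of $\bar\lambda$. Since the density of $e_i$ is at most $m^c$, that event has probability $O(m^{-4c}\log^2m)$. ∎

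**Lemma 3.** *Suppose that the list $\rho$-covers $\boldsymbol\omega_i$ for every $i\in S$, and that $\sigma\le\rho m^{-0.45}$. Let $V$ and $V^\circ$ be the outputs of Locate on $\mathbf y$ and on $\mathbf z$, using the same logistic variables. Each of the following events has probability at most $m^{-2c}$:*

*(a) $\|Q_{V^\circ}\mathbf z\|>\rho m^\gamma$;*

*(b) $|e_i-\mu|\le m^{-\gamma}$, where $i\in S$ is fixed and $\mu$ is any given function of $V^\circ$, the other amplitudes, and an external variable;*

*(c) $s\le\sigma$ and $V\ne V^\circ$.*

*Proof:* For each $i\in S$, choose a list member $j(i)$ within distance $\rho$ of $\boldsymbol\omega_i$. In scan $r$ of the clean run, completing the square in $e_i$ gives

$$\|\mathbf z\|_{j(i)}\ge|e_i-\mu|\,\|\boldsymbol\omega_i\|_{j(i)},$$

where $\mu$ depends only on the other amplitudes and on the first $r-1$ scans. Let $\mathcal E$ be the event that every logistic variable satisfies $|\zeta|\le\theta$ and that, for all $i\in S$ and in every scan $r$,

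$$\|\mathbf z\|_{j(i)}\ge m^{-10c}\,\|\boldsymbol\omega_i\|_{j(i)}/\lambda_{i,r-1}. \tag{8}$$

By Lemma 2, $\mathcal E$ fails with probability at most $Rm^{-2.5c}+2RJ\exp(-\theta)=o(m^{-2c})$. Assume that it holds.

Call round $r$ a *jump* for $i$ if $\delta_{i,r}/\tau_r>m^{11c}\lambda_{i,r-1}$. At a jump, $\delta_{i,r}\ge2\rho$, so (6) gives $\|\boldsymbol\omega_i\|_{j(i)}^2\ge\delta_{i,r}^2/2$. This has two consequences.

First, balancing gives $w_{j(i)}\|\boldsymbol\omega_i\|_{j(i)}^2\le\delta_{i,r}^2/4$, so $w_{j(i)}\le1/2$. Second, (8) gives $\|\mathbf z\|_{j(i)}/\tau_r\ge m^c/\sqrt2\ge3\theta$, so $j(i)$ is marked. A weight equals one after $D$ marks. Hence there are at most $D$ jumps for $i$.

Since $\delta_{i,r}$ is at most one and does not increase with $r$, every round multiplies $\lambda_{i,r}$ by at most $\rho^{-1/R}\le m^{g/R}$. A round that is not a jump multiplies it by at most $m^{11c}$. By (5),

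$$\lambda_{i,R}\le m^{gD/R+11cR}\le m^{\gamma/16}. \tag{9}$$

It follows that, in scan $r$,

$$\|Q_V\mathbf z\|\le\sum_{i\in S}\delta_{i,r}\le m^{\gamma/8}\tau_r. \tag{10}$$

A test that fires has $\|\mathbf z\|_j\ge\theta\tau_r$. By Lemma 1, the number $F$ of firings in a scan satisfies

$$F\theta^2\tau_r^2\le\mathbf z^\top B\mathbf z\le\theta\|Q_V\mathbf z\|^2,$$

and so $F\le m^{\gamma/4}$. Using Lemma 1 again, the total weight never exceeds

$$1+Rm^{g/D}(m^{\gamma/4}+1)^2=O(m^{3\gamma/4}).$$

To bound the dimension, consider the potential

$$\Psi=\sum_jw_j\log\det(I+A_j^\top A_j/\rho^2).$$

It is nonnegative and at most $O(dm^{3\gamma/4}\log m)$. Adding a unit vector $\mathbf v\perp V$ to $V$ multiplies the $j$th determinant by $1-\mathbf v^\top\Pi_j\mathbf v$. Each addition in a balancing step thus lowers $\Psi$ by more than $1/4$. The $R$ balancing steps together add $O(dm^{3\gamma/4}\log m)\le dm^\gamma$ dimensions. The clean run therefore returns its final subspace, and (10) with $r=R$ proves (a). Lemma 2 with $r=R$, together with (9), proves (b).

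For (c), note that the clean run is independent of $\boldsymbol\xi$. Except with probability $RJ\exp(-\theta^2/2)$, all of its seminorms satisfy $\|\boldsymbol\xi\|_j\le\sqrt d+\theta$. If also $s\le\sigma$, then replacing $\mathbf z$ by $\mathbf y$ moves each test statistic by at most $m^{-0.39}$.

Condition on $(\mathbf e,s,\boldsymbol\xi)$. If a clean test fires with probability $p$, such a move changes its outcome with probability at most $2m^{-0.39}p$. The sum of $p$ over the tests up to the $\lceil m^\gamma\rceil$th clean firing has expectation at most $\lceil m^\gamma\rceil$. On $\mathcal E$ there are fewer firings than this. The event in (c) therefore has probability at most $o(m^{-2c})+2m^{-0.39}\lceil m^\gamma\rceil\le m^{-2c}$. ∎

### C. Refining a list

Fix $a\ge1$ and $\beta\in(0,1/300]$. From now on, use (5) with

$$H=\lceil(a+1)/\beta\rceil,\qquad g=a(H+1)+2,\qquad\gamma=\beta/H. \tag{11}$$

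Suppose that we have a list as in Section III-B. A *draw* is a pair $(\mathbf y,V)$, where $\mathbf y$ is a fresh sample from the source and $V$ is the output of Locate$(\mathbf y)$. Put

$$\Delta=\rho m^{3\beta},\qquad\Lambda_l=\Delta^2m^{-(l+22)\beta}.$$

The next procedure builds a subspace $W$ and a decreasing sequence of conditions $\mathcal A_l$ on a draw. The conditions become so strict that almost no draw meets them. Yet a draw that shares an atom with all the seeds will usually meet them, unless that atom has been captured.

**Refine.** Start with $W=\{0\}$, and let $\mathcal A_0$ be the condition $\|Q_V\mathbf y\|\le\Delta$. For $l=1,\dots,H$, perform three steps.

1) Take a draw $(\mathbf y_l,V_l)$, called the $l$th *seed*, and replace $W$ by $W+V_l$.
2) Estimate the matrix
$$\Sigma=\mathbb E\big[\mathbf h\mathbf h^\top\mathbf 1_{\mathcal A_{l-1}}\big],\qquad\mathbf h=Q_{W+V}\,\mathbf y,$$
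by its average $\widehat\Sigma$ over $\lceil m^{2(H+22)\beta+1}\rceil$ fresh draws. If $\|\widehat\Sigma\|>\Lambda_l/2$, add a top eigenvector of $\widehat\Sigma$ to $W$ and repeat this step. Allow at most $\lceil4m^{23\beta}\rceil$ additions. Call the result $W_l$.
3) Let $\mathcal A_l$ be the condition that $\mathcal A_{l-1}$ holds and
$$|\mathbf y^\top Q_{W_l+V}\,\mathbf y_l|\ge\Delta^2m^{-11\beta}. \tag{12}$$

Finally, take one last draw $(\mathbf y_*,V_*)$ and return $W_H+V_*$.

The output always has dimension at most

$$(H+1)dm^\gamma+H\lceil4m^{23\beta}\rceil. \tag{13}$$

**Lemma 4.** *Consider an $(a,c,\sigma)$-source with $\sigma\le\rho m^{2\beta-1/2}$, and a list that $\rho$-covers all active atoms. For each active $i$, the output of Refine is within distance $\rho m^{-\beta}$ of $\boldsymbol\omega_i$ with probability at least $\frac12m^{-a(H+1)}$.*

*Proof:* By (S2), with probability at least $m^{-a(H+1)}$, the seeds and the last draw all have regular labels whose supports contain $i$. Condition on this event. It suffices to show that the conditional probability of success is $1-o(1)$.

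By Lemma 3 and (S1), with probability $1-o(1)$, each of these $H+1$ draws satisfies

$$s\le\sigma,\qquad V=V^\circ,\qquad\|Q_V\mathbf z\|\le\rho m^\gamma,\qquad\|Q_V\mathbf y\|\le\rho m^\gamma+2\sigma\sqrt m\le\Delta. \tag{14}$$

*The last draw fails $\mathcal A_H$.* On $\mathcal A_0$ we have $\|\mathbf h\|\le\Delta$. An average over $n$ draws therefore satisfies $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le\Delta^4/n$. By Markov's inequality, all $O(m^{23\beta})$ estimates have error at most $\Lambda_H/4$, with probability $1-o(1)$.

Assume this accuracy, and assume (14) for the seeds. Let $\pi_l$ be the probability that a fresh, unconditioned draw meets $\mathcal A_l$. We show by induction that $\pi_l\le m^{-l\beta}$. This is clear for $l=0$.

At the start of step 2,

$$\mathbb E\big[\|\mathbf h\|^2\mathbf 1_{\mathcal A_{l-1}}\big]\le\Delta^2m^{-(l-1)\beta}=m^{23\beta}\Lambda_l.$$

Adding a unit vector $\mathbf v$ to $W$ lowers $\|\mathbf h\|^2$ by at least $\langle\mathbf h,\mathbf v\rangle^2$. Each addition thus lowers the expectation above by at least $\mathbf v^\top\Sigma\mathbf v>\Lambda_l/4$. The step consequently ends before reaching its limit, and it ends with $\|\Sigma\|\le\Lambda_l$.

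Since $\mathbf h\perp V_l$, the left side of (12) equals $|\langle\mathbf h,Q_{V_l}\mathbf y_l\rangle|$. Markov's inequality gives

$$\pi_l\le\frac{\Lambda_l\Delta^2}{\Delta^4m^{-22\beta}}=m^{-l\beta},$$

which completes the induction. The last draw is independent of the construction of $\mathcal A_H$, and it has been conditioned on an event of probability at least $m^{-a}$. It therefore meets $\mathcal A_H$ with probability at most $m^{a-H\beta}\le1/m$.

*Failure of $\mathcal A_H$ implies success.* Condition further on the labels of the $H+1$ draws. Replace their subspaces by the clean versions $V_l^\circ$ and $V_*^\circ$. By (14), this changes the run with probability $o(1)$.

Fix $l$, and write $Q=Q_{W_l+V_*^\circ}$. This projector depends on the $l$th seed only through $V_l^\circ$, and on the last draw only through $V_*^\circ$. Let $e_{l,i}$ and $e_{*,i}$ be the amplitudes of atom $i$ in these two draws. Whenever the leading factors are nonzero, we can write

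$$\boldsymbol\omega_i^\top Q\mathbf z_l=\|Q\boldsymbol\omega_i\|^2(e_{l,i}-\mu'),\qquad
\mathbf z_*^\top Q\mathbf z_l=(\boldsymbol\omega_i^\top Q\mathbf z_l)(e_{*,i}-\mu).$$

If a leading factor is zero, set the corresponding $\mu'$ or $\mu$ to zero. Then $\mu'$ is admissible in Lemma 3(b) for the seed, and $\mu$ is admissible for the last draw. Hence, with probability $1-o(1)$,

$$|\mathbf z_*^\top Q\mathbf z_l|\ge m^{-2\gamma}\|Q\boldsymbol\omega_i\|^2. \tag{15}$$

The Gaussian vectors of these two draws are independent of $Q$, of the amplitudes, and of the two noise levels. Given those quantities, the difference $\mathbf y_*^\top Q\mathbf y_l-\mathbf z_*^\top Q\mathbf z_l$ has mean zero. If both noise levels are at most $\sigma$ and $\|Q\mathbf z_*\|,\|Q\mathbf z_l\|\le\Delta$, as (14) ensures, its variance is at most

$$2\sigma^2\Delta^2+\sigma^4m\le3\Delta^4/m.$$

The difference is therefore at most $\Delta^2m^{-0.4}$ in magnitude, with probability $1-o(1)$. Since $H$ is constant, this bound and (15) hold for all $l$ simultaneously, with probability $1-o(1)$.

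Suppose now that the output is farther than $\rho m^{-\beta}$ from $\boldsymbol\omega_i$. Then $\|Q\boldsymbol\omega_i\|>\rho m^{-\beta}$ for every $l$, and so

$$|\mathbf y_*^\top Q\mathbf y_l|\ge\Delta^2(m^{-10\beta}-m^{-0.4})\ge\Delta^2m^{-11\beta}.$$

Together with (14), this says that the last draw meets $\mathcal A_H$. We showed above that this has probability $o(1)$. ∎

### D. Denoising without the dictionary

Alternating the two procedures gives our first main result.

**Theorem 1.** *Let $a\ge1$ and $\beta\in(0,1/300]$, and let $c$ be given by (5) and (11). Let $m$ be sufficiently large, and let $m^{-a}\le\sigma\le m^{-1/2}$. There is a polynomial-time algorithm that, given $a$, $\beta$, $\sigma$, and independent samples from an $(a,c,\sigma)$-source, produces the following with probability at least $1-\exp(-m/3)$:*

*(i) a list of at most $m^g$ subspaces of dimension at most $m^{25\beta}$ that $\sigma m^{1/2-2\beta}$-covers every active atom;*

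*(ii) a randomized polynomial-time map $\mathbf y\mapsto\widehat{\mathbf z}$ such that, for a fresh sample with any given regular label,*

$$\mathbb P\big(s\le\sigma\ \text{ and }\ \|\widehat{\mathbf z}-\mathbf z\|>\sigma m^{1/2-\beta}\big)\le3m^{-2c}. \tag{16}$$

*Proof:* Let $\rho_p=m^{-p\beta}$, and let $p_*$ be the first $p$ with $\rho_p\le\sigma m^{1/2-2\beta}$. Then $1\le p_*\le H$, and $\rho_p\ge\sigma m^{1/2-3\beta}\ge m^{-g}$ for all $p\le p_*$.

Begin with a list consisting of any one line. It $\rho_0$-covers every atom. For $p<p_*$, form list $p+1$ from $\lceil m^{a(H+1)+1}\rceil$ independent runs of Refine, using list $p$ and $\rho=\rho_p$.

By (13) and induction, the members of list $p$ have dimension $O(m^{23\beta+p\gamma})$. Since $p\gamma\le\beta$, this is at most $m^{25\beta}\le m^{0.1}$. Every list thus meets the requirements of Section III-B.

If list $p$ is a $\rho_p$-cover of the active atoms, then by Lemma 4, list $p+1$ fails to $\rho_{p+1}$-cover a given active atom with probability at most $\exp(-m/2)$. By (S2) there are at most $m^{a+c}$ active atoms. A union bound proves (i).

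For (ii), run Locate$(\mathbf y)$ with the last list and $\rho=\rho_{p_*}$. Let $\widehat{\mathbf z}$ be the projection of $\mathbf y$ onto its output. The clean output $V^\circ$ is independent of $\boldsymbol\xi$ and has dimension at most $m^{26\beta}$. By Lemma 3(a,c) and the Gaussian tail bound, outside an event of probability at most $3m^{-2c}$, the condition $s\le\sigma$ implies

$$\|\widehat{\mathbf z}-\mathbf z\|\le\rho_{p_*}m^\gamma+\sigma(m^{13\beta}+\theta)\le\sigma m^{1/2-\beta}.$$

The last step uses $\gamma\le\beta/2$. All loops have polynomial length. ∎

Part (i) is also a statement about dictionary learning. For noiseless samples we may take $\sigma=m^{-a}$. Bases of the listed subspaces then form a dictionary of polynomial size in which every active atom has an $m^{25\beta}$-term approximation with error at most $m^{1/2-a}$. Here $\beta$ can be arbitrarily small and $a$ arbitrarily large, at the price of a smaller $c$ and a larger polynomial running time.

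### E. Recovering the signals

The white noise in (4) has norm up to about $\sigma\sqrt m$, so (16) gains a factor $m^{-\beta}$. BJP compounds this gain. It splits the rows of each frame into groups. On a group that has not yet been used, the error in the current signal estimate is exactly white Gaussian noise. Denoising that group and solving (3) gives a better estimate, which is passed to the next group.

**Theorem 2.** *There is an absolute constant $C$, and for every $a\ge1$ there are constants $b,c>0$, such that the following holds. In the model (2), suppose that:*

1) *$\Omega$ is any fixed $M\times L$ matrix with $L\le M^a$ and columns of norm at most one;*
2) *each $\mathbf x_t$ is a fixed $K$-sparse vector with $\|\mathbf x_t\|\le M^a$;*
3) *each $\mathbf e_t$ is $(M^c,M^c)$-smooth with scales in $[M^{-a},M^a]$, where the support, scales, and law may vary arbitrarily with $t$;*
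4) *$\Phi_t$ has i.i.d. $\mathcal N(0,1/M)$ entries, and $\mathbf n_t$ has i.i.d. centered Gaussian entries of variance at most $\epsilon^2/M$, where $M^{-a}\le\epsilon\le M^a$;*
5) *all the $\Phi_t$, $\mathbf e_t$, and $\mathbf n_t$ are mutually independent.*

*Suppose also that*

$$M\ge bK\log(2N/K)\qquad\text{and}\qquad T\ge M^b.$$

*Then BJP, given only $a$, $\epsilon$, and the pairs $(\Phi_t,\mathbf y_t)$, runs in time polynomial in $M$, $N$, and $T$. There is a fixed set $G$ of at least $(1-1/M)T$ frames such that, for every $t\in G$,*

$$\mathbb P\big(\|\widehat{\mathbf x}_t-\mathbf x_t\|\le C\epsilon\big)\ge1-M^{-c}.$$

*Proof:* Put $\beta=1/300$, $a'=2a+2$, $q=\lceil3a/\beta\rceil$, and $m=\lfloor M/q\rfloor$. Let $c'$ be the constant of Theorem 1 for $(a',\beta)$, and set $c=c'/2$. Taking $b$ large makes $m$ as large as needed and ensures that $m\ge C_1K\log(2N/K)$. Choose $q$ disjoint groups of $m$ rows, and denote restriction to group $k$ by a superscript $(k)$.

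*Regular frames.* Round every scale up to a power of two. This at most doubles the density bound, which remains below $m^{c'}$. Treat each pair consisting of a column of $\Omega$ and a rounded scale as a separate atom, equal to their product. There are $O(M^a\log M)$ atoms.

While some atom is used by at least one but fewer than $Tm^{-a'}$ of the remaining frames, discard those frames. Each atom causes at most one such removal, so at most $T/M$ frames are discarded. Let $G$ be the set of frames that remain. For a uniformly random label $t$, condition (S2) holds with exponent $a'$. The set $G$ is used only in the analysis.

*Sampling.* BJP trains on frames chosen uniformly at random with replacement. We first analyze an idealized version, in which each selection of a frame gives an independent copy of it, and the frame to be decoded is one more independent copy.

*The iteration.* Set $\widehat{\mathbf x}_{t,0}=0$, $E_0=M^a$, and

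$$\eta_k=(E_{k-1}+\epsilon)m^{-\beta}+2\epsilon,\qquad E_k=C_0\eta_k.$$

For large $M$ we have $E_k\le M^{-2\beta/3}E_{k-1}+3C_0\epsilon$, and therefore

$$E_k\le M^{a-2\beta k/3}+6C_0\epsilon. \tag{17}$$

In particular, $E_q\le7C_0\epsilon$.

We construct $q$ stages in order, where stage $k$ reads only group $k$ of a frame. We claim that if the training of the first $k$ stages succeeds, then for every $t\in G$,

$$\mathbb P\big(\|\widehat{\mathbf x}_{t,k}-\mathbf x_t\|>E_k\big)\le4km^{-2c'}. \tag{18}$$

This is clear for $k=0$. Suppose that it holds for $k-1$, and hold the trained stages fixed. Apply them to a frame and form the residual

$$\mathbf y_t^{(k)}-\Phi_t^{(k)}\widehat{\mathbf x}_{t,k-1}
=\Omega^{(k)}\mathbf e_t+\Phi_t^{(k)}(\mathbf x_t-\widehat{\mathbf x}_{t,k-1})+\mathbf n_t^{(k)}. \tag{19}$$

The pair $(\Phi_t^{(k)},\mathbf n_t^{(k)})$ is independent of $(\mathbf e_t,\widehat{\mathbf x}_{t,k-1})$. The last two terms of (19) therefore add up to $s\boldsymbol\xi$, where $\boldsymbol\xi$ is standard Gaussian and independent of $(\mathbf e_t,s)$, and

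$$s\le\big(\|\mathbf x_t-\widehat{\mathbf x}_{t,k-1}\|+\epsilon\big)/\sqrt M.$$

Divide (19) by $Z=M^{a+1}$, so that all atoms have norm at most one. By (18), the result for a uniformly random $t$ is an $(a',c',\sigma_k)$-source with

$$\sigma_k=\frac{E_{k-1}+\epsilon}{Z\sqrt M}.$$

The bounds on $\epsilon$ and (17) give $m^{-a'}\le\sigma_k\le m^{-1/2}$.

Train the denoiser of Theorem 1 on this source. Stage $k$ applies it to the rescaled residual and multiplies the result by $Z$, obtaining a vector $\widehat{\mathbf z}$. It then defines $\widehat{\mathbf x}_{t,k}$ by solving (3) with

$$A=\sqrt{M/m}\;\Phi_t^{(k)},\qquad\mathbf b=\sqrt{M/m}\,\big(\mathbf y_t^{(k)}-\widehat{\mathbf z}\big),\qquad\eta=\eta_k.$$

If the program is infeasible, the stage returns zero.

Outside the earlier failure event and a further event of probability at most $4m^{-2c'}$, the matrix $A$ has the recovery property of Section II, and

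$$\|\widehat{\mathbf z}-\Omega^{(k)}\mathbf e_t\|\le\sqrt{m/M}\,(E_{k-1}+\epsilon)m^{-\beta},\qquad
\|\mathbf n_t^{(k)}\|\le2\epsilon\sqrt{m/M}.$$

The first inequality is (16). Together they give $\|A\mathbf x_t-\mathbf b\|\le\eta_k$, and hence $\|\widehat{\mathbf x}_{t,k}-\mathbf x_t\|\le E_k$. This proves (18). BJP returns $\widehat{\mathbf x}_t=\widehat{\mathbf x}_{t,q}$, and we take $C=7C_0$.

*Removing the idealization.* Training selects at most $n_1$ frames, where $n_1$ is a polynomial in $M$ determined by $a$. For a given target frame, the real and idealized versions can be coupled to agree unless two selections coincide or one of them is the target. This has probability at most $(n_1+1)^2/T$, which is at most $1/M$ for large $b$. The total failure probability is at most

$$4qm^{-2c'}+q\exp(-m/3)+1/M\le M^{-c}.\qquad∎$$

If the signals lie on a known grid whose spacing exceeds $2C\epsilon$, then rounding $\widehat{\mathbf x}_t$ recovers $\mathbf x_t$ exactly, with the same probability.

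## IV. Discussion

Under the assumptions of Theorem 2, the decoder can be as universal as the measurements. Sparse noise that exceeds the signal by any fixed power of $M$ can be removed in polynomial time, without knowledge of its dictionary and without any geometric condition on that dictionary. The number of measurements per frame has the same order as in noiseless compressive sensing.

This is a result about what is possible in polynomial time, and we have not tested the algorithm numerically. Our proof gives $c$ of order $a^{-7}$ with a very small leading constant, and the polynomials that bound the training time and the number of frames have high degree. BJP also lacks two properties that JP has when $\Omega$ is known and orthonormal: it does not tolerate errors of unbounded size, and it does not recover unquantized signals exactly. Both limits arise because each refinement multiplies the dimension of the list members by a small power of $m$, so we can afford only a bounded number of refinements.

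It remains open whether this growth can be avoided, whether the amplitudes can be fully adversarial, and whether a single matrix $\Phi$ can serve all the frames.

## References

[1] J. N. Laska, M. A. Davenport, and R. G. Baraniuk, "Exact signal recovery from sparsely corrupted measurements through the pursuit of justice," in *Proc. Asilomar Conf. Signals, Systems, and Computers*, 2009.

[2] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Acad. Sci. Paris, Sér. I*, vol. 346, pp. 589–592, 2008.

[3] R. G. Baraniuk, M. A. Davenport, R. DeVore, and M. B. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, pp. 253–263, 2008.

[4] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[5] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[6] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

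[7] X. Li, "Compressed sensing and matrix completion with constant proportion of corruptions," *Constr. Approx.*, vol. 37, 2013.

[8] C. Studer, P. Kuppinger, G. Pope, and H. Bölcskei, "Recovery of sparsely corrupted signals," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[9] R. Foygel and L. Mackey, "Corrupted sensing: Novel guarantees for separating structured signals," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[10] S. Karmalkar and E. Price, "Compressed sensing with adversarial sparse noise via L1 regression," arXiv:1809.08055, 2018.

[11] S. Gleichman and Y. C. Eldar, "Blind compressed sensing," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[12] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *Proc. COLT*, 2012.

[13] J. Sun, Q. Qu, and J. Wright, "Complete dictionary recovery over the sphere," arXiv:1504.06785, 2015.

[14] S. Arora, R. Ge, and A. Moitra, "New algorithms for learning incoherent and overcomplete dictionaries," in *Proc. COLT*, 2014.

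[15] B. Barak, J. A. Kelner, and D. Steurer, "Dictionary learning and tensor decomposition via the sum-of-squares method," in *Proc. STOC*, 2015.

[16] P. Awasthi and A. Vijayaraghavan, "Towards learning sparsely used dictionaries with arbitrary supports," in *Proc. FOCS*, 2018.

[17] A. Bhaskara and W. M. Tai, "Approximate guarantees for dictionary learning," in *Proc. COLT*, 2019.

[18] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[19] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211, 2025.

[20] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[21] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

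[22] M. K. Warmuth, "Winnowing subspaces," in *Proc. ICML*, 2007.

[23] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *Proc. FOCS*, 2010.

[24] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," in *Proc. STOC*, 2015.

[25] D. L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci.*, vol. 106, 2009.
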